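# Training Once for Collaborative Inference Systems: The Price of Unknown Serving Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative Inference Systems (CISs) spread an early exit network over devices, edge servers and the cloud, and pass hard requests upward as far as link capacities allow. The best network depends on how many requests each exit will serve, so recent training methods take these serving rates as input. Rates, however, change after training. We ask how much larger a model must be if it is trained without them.

For any bounded loss and any family of networks with $E$ exits, we show that $\tilde O(\min\{E,1/\epsilon\}/\epsilon^2)$ members, run side by side, come within $\epsilon$ of the best retrained system. This holds simultaneously for all trees, arrival rates and capacities, and no capacity is exceeded. Switching among stored networks can require order $\epsilon^{-(E-1)/2}$ of them. The exponent 2 is optimal as $E$ grows: on some tasks, any architecture trained without the rates needs a factor $\Omega_E(\epsilon^{-2+8/(E+1)})$ more memory, and $\tilde\Omega(\epsilon^{-2})$ once $E$ is logarithmic in $1/\epsilon$. With any fixed relative slack in bandwidth and loss, the dependence on $1/\epsilon$ becomes polylogarithmic.

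## 1 Introduction

Phones and sensors can hold only small models. A CIS compensates by letting them offload difficult requests to stronger nodes. Early exit networks suit this arrangement: each node runs a prefix of one network, and either answers or forwards.

Kaplan et al. (2024) argued that such a network should be trained for the traffic it will serve. They posed the problem $\mathbb P_1$ of choosing weights and routing under link capacities, and proposed a Federated Learning (FL) algorithm whose exit weights are guided by the serving rates. Their analysis assumes strongly convex losses and a common serving distribution for all exits.

This approach needs the serving rates before training starts. A new node, a congested link or a change in demand alters them. The obvious remedies are to retrain each time or to store one network per situation, and the second has a cost exponential in the number of exits. We therefore ask what knowledge of the serving rates is worth. Can one model of moderate size replace all future retraining?

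We answer this for $\mathbb P_1$ itself, where routing determines what each exit sees. We do not assume convexity.

**Contributions.**

1. We give an algorithm that keeps $\tilde O(\min\{E,1/\epsilon\}/\epsilon^2)$ networks and matches retraining, up to $\epsilon$, on every tree (Theorem 1). Its validation sample size is polynomial and independent of the size of the networks.
2. We prove a memory lower bound for arbitrary architectures, including those that take the rates as an input (Theorem 2). The price of unknown rates is $\Theta(\epsilon^{-1/2})$ for two exits, and its exponent tends to exactly 2 as exits are added.
3. We show that relative slack reduces the dependence on $1/\epsilon$ to polylogarithmic (Theorem 3). We also show that exponent 2 suffices on any fixed directed acyclic graph (Theorem 4).
4. The main tool is a fact about optimal stopping. Viewed as functions of the step costs, the values of all bounded $E$-step stopping problems have Rademacher complexity $O(\sqrt{\log E/m})$ on $m$ points (Lemma 1).

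These results concern memory and samples. Our algorithm is not time-efficient, and we report no experiments.

## 2 Background and Related Work

### 2.1 Collaborative Inference and Early Exit Networks

Early exits were introduced by Teerapittayanon et al. (2016). Deferral and routing among already trained models are studied by Jitkrittum et al. (2023), Yang et al. (2025) and, online under resource constraints, Zhang et al. (2026). Regol et al. (2024) train exits and gates jointly, and Liu et al. (2026) give Bayes-consistent losses for joint training with a given cost vector. We treat any such method as a black box and compete with its outputs for all rates at once.

### 2.2 One Model for Many Operating Points

A model can receive its operating point as an input (Dosovitskiy and Djolonga 2020). Yu (2026) does this for optimal stopping. Our lower bound covers such designs.

Approximate Pareto sets and portfolios (Papadimitriou and Yannakakis 2000; Kim et al. 2026) select one stored solution for each trade-off. Their worst-case size is exponential in the number of objectives. Combining stored policies, rather than selecting one, is a familiar idea in reinforcement learning (Barreto et al. 2017). We show that in a CIS it removes the exponential dependence.

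### 2.3 Omniprediction

The closest guarantees are those for omnipredictors, which are trained once and then post-processed for many losses (Gopalan et al. 2022; Okoroafor et al. 2025; Noarov and Roth 2026). Hu et al. (2023) also allow budget constraints. These results concern a single decision per input. In a CIS, a weak node must decide without the stronger models, and the value of forwarding depends on every later decision and capacity. To our knowledge, no bound polynomial in both $E$ and $1/\epsilon$ was known in this setting.

Our proofs borrow three ideas. Layer-by-layer contraction comes from the theory of neural networks (Bartlett and Mendelson 2002; Golowich et al. 2018). Sampling from violated constraints follows Clarkson (1995). Writing a cosine as a mixture of simple ridge functions follows Barron (1993). Guan and Mišić (2022) bound Rademacher complexities of parametric stopping policies, whereas our class contains the optimal values under all filtrations.

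## 3 Early Exit Ensembles for Unknown Serving Rates

### 3.1 Problem Formulation

**Models.** Requests $z=(x,y)$ follow a distribution $\mathcal D$. A *model* $h$ is a network with $E\ge2$ exits together with its exit rule. It leaves at exit $\tau_h(x)\in[E]$ and incurs loss $\ell_h(z)$. Whether $\tau_h=e$, and the answer in that case, are computed by its first $e$ blocks. Any random bits it uses are included in $x$. Put
$$F(h)=\mathbb E\,\ell_h,\qquad q_e(h)=\Pr(\tau_h>e)\quad(1\le e<E).$$
With $q_0=1$ and $q_E=0$, the serving rates are $\Lambda_e=q_{e-1}-q_e$. Let $\mathcal H$ be any nonempty family of models.

**Network topology.** A *deployment* consists of:

- a tree whose node $j$ holds the exits up to $E_j$, with $E_j$ strictly increasing toward the root, where it equals $E$;
- arrival rates $\lambda_i^a\ge0$ that sum to one;
- a capacity $\mu_j^{\max}\ge0$ on the link above each non-root node $j$.

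**Training objective.** Write $i\preceq j$ when $i$ is in the subtree of $j$. The value of retraining for a deployment is
$$F^\star=\inf_{h_i\in\mathcal H}\Big\{\sum_i\lambda_i^aF(h_i)\ :\ \sum_{i\preceq j}\lambda_i^a\,q_{E_j}(h_i)\le\mu_j^{\max}\ \text{ for all non-root } j\Big\}.\tag{1}$$
Any solution of $\mathbb P_1$ induces one model $h_i$ for the requests entering at each node $i$. So if $\mathcal H$ contains all admissible weights and exit rules, $F^\star$ is at most the optimum of $\mathbb P_1$.

**Ensembles and routers.** An *ensemble* is a finite set $S\subseteq\mathcal H$ run side by side. At exit $e$, a *router* sees only which members have exited so far, and when. It may:

- return the answer of a member that has exited;
- return a default answer, which we charge loss 1; or
- forward the request, if $e<E$.

Routers may be randomized, and $F(g)$ and $q(g)$ are defined as for models. Apart from the router, an ensemble multiplies each node's memory and computation by $|S|$. Capacities count requests, as in Kaplan et al. A node can forward either the input or all $|S|$ representations.

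We say that $S$ *$\epsilon$-emulates* $h$ if some router has $q(g)\le q(h)$ coordinatewise and $F(g)\le F(h)+\epsilon$. Let $K^\star(E,\epsilon)$ be the least $K$ such that, for every $\mathcal D$ and $\mathcal H$ with losses in $[0,1]$, some ensemble of size at most $K$ $\epsilon$-emulates every $h\in\mathcal H$.

### 3.2 Algorithm Dissection

For link prices $c\in\mathbb R_{\ge0}^{E-1}$, let $C_e=\sum_{j<e}c_j$ and define the *priced loss*
$$L_c(h)=F(h)+\langle c,q(h)\rangle=\mathbb E[\ell_h+C_{\tau_h}].$$
Given $\epsilon\in(0,1/2]$, set
$$\eta=\epsilon/8,\qquad\Theta=\ln(1/\eta),\qquad m=\lceil400\,\eta^{-2}\ln E\rceil,$$
$$\mathcal G=\{c\in\eta\mathbb Z_{\ge0}^{E-1}:\|c\|_1\le\Theta\},\qquad N=|\mathcal G|.$$

A *trainer*, for instance an FL algorithm, supplies a model $h_c\in\mathcal H$ for each $c\in\mathcal G$. Its error is
$$\epsilon_{\rm train}=\max_{c\in\mathcal G}\Big[L_c(h_c)-\inf_{h\in\mathcal H}L_c(h)\Big].$$

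To *validate* models or routers, nodes holding all exits report empirical values of $F$ and $q$ on fresh samples. The server adds $\nu=\eta/(1+\Theta)$ to each value and caps the rates at 1. We write $\bar F,\bar q,\bar L_c$ for the resulting estimates, and extend them linearly to mixtures.

Let $\phi(c)=\bar L_c(h_c)$. For a batch $B\subseteq\mathcal G$, consider laws $P$ on $([E]\times\{0,1\})^B$, read as candidate joint laws of the exits and losses of $(h_c)_{c\in B}$. Write $L_c^P$ for the priced loss under $P$, and put
$$\mathcal P_B=\{P:\ L_c^P(h_c)\le\phi(c)\text{ for all }c\in B\},\qquad V_P(c)=\min_gL_c^P(g),$$
where $g$ ranges over routers for the batch.

**Algorithm 1: Building the ensemble**

1. Train and validate $h_c$ for all $c\in\mathcal G$. Set $A=\mathcal G$ and $S=\mathcal R=\emptyset$.
2. Set $A_0=A$. Choose $B\subseteq A_0$ with $|B|\le m$ to minimize $\max_{P\in\mathcal P_B}\sum_{c\in A_0}(V_P(c)-\phi(c))_+$. Add $\{h_c:c\in B\}$ to $S$.
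3. Choose routers $(g_c)_{c\in A}$ for the batch $B$ to minimize $\max_{P\in\mathcal P_B}\sum_{c\in A}L_c^P(g_c)$.
4. Validate them. Whenever $\bar L_c(g_c)\le\phi(c)+4\eta$, add $g_c$ to $\mathcal R$ and remove $c$ from $A$.
5. If $A=\emptyset$, return $(S,\mathcal R)$. Otherwise go to Step 3 if $|A|>|A_0|/2$, and to Step 2 if not.

The set $A$ holds the prices at which the ensemble is not yet known to match retraining. Step 3 is a linear program that uses no data beyond $\phi$. This is why few samples suffice, although routers are large tables.

**Deployment.** To *thin* a router $g$ by $\beta\in[0,1]$, draw one uniform $\upsilon\in[0,1]$ per request. Return the default answer as soon as $g$ would forward from an exit $e$ with $\upsilon\bar q_e(g)<\beta$. Given a deployment, solve the following linear program over mixtures $g_i$ of $\mathcal R$ and $\beta_i\in[0,1]$:
$$\min\sum_i\lambda_i^a\big(\bar F(g_i)+\Theta\beta_i\big)\quad\text{s.t.}\quad\sum_{i\preceq j}\lambda_i^a\big(\bar q_{E_j}(g_i)-\beta_i\big)_+\le\mu_j^{\max}\ \text{ for all non-root }j.\tag{2}$$
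Requests entering at $i$ follow $g_i$ thinned by $\beta_i$. No new data or training is needed.

### 3.3 Theoretical Results

**Assumption 1 (Bounded loss).** $\ell_h(z)\in[0,1]$ for all $h$ and $z$.

The notation $\tilde O$ hides polylogarithmic factors in $E$ and $1/\epsilon$. Let $D=\min\{E,1/\epsilon\}$. Proofs are in the Technical Appendix.

**Theorem 1.** *Under Assumption 1, with $\tilde O\big(D(D+\log(1/\delta))/\epsilon^3\big)$ validation samples in total, the following hold with probability at least $1-\delta$.*

1. *Algorithm 1 stops with $|S|\le m(1+\log_2N)=\tilde O(D/\epsilon^2)$.*
2. *$S$ $(\epsilon+\epsilon_{\rm train})$-emulates every $h\in\mathcal H$.*
3. *For every deployment, the solution of (2) respects all capacities and has loss at most $F^\star+\epsilon+\epsilon_{\rm train}$.*

The proof rests on one observation. The best priced loss of an ensemble is the value of a stopping problem, and such values form a statistically small class of functions of $c$. An ensemble matches retraining at the prices its members were trained for. If those prices are a random sample, uniform convergence forces it to match retraining at most other prices too.

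The lower bound is not restricted to ensembles. In a *layered task*, the loss is the binary 0–1 loss and exit $e$ may read only the feature blocks $x_1,\dots,x_e$, as with a frozen backbone. An *$(M,M')$-design* is any map from $M$ trained bits and $M'$ tuning bits to a first gate, that is, a forwarding probability as a function of $x_1$.

The trained bits are chosen knowing the task but not the rates. The tuning bits are chosen knowing both, and may encode rates, thresholds or fine-tuned parameters. All predictions and all later gates are unrestricted, and may be redesigned for each deployment.

**Theorem 2.** *Suppose that one of the following holds:*

- *(i) $E\ge2$, $k\ge1$ is an integer, and $\epsilon_0=1/(40k^2)$;*
- *(ii) $E\ge d+3$ and $k=p^d$ for integers $d\ge1$, $p\ge2$, and $\epsilon_0=1/(6400\,d^3p^2\sqrt k)$.*

*For every $n\ge1$ there are a family $\mathcal H$ of at most $k2^n$ models and a finite set of layered tasks with the following property. For every design with $M\le kn/300$ and $M'\le n/300$, there is a task in the set on which, whatever the trained bits, some $h\in\mathcal H$ cannot be matched: every resulting system with $q\le q(h)$ has error greater than $F(h)+\epsilon_0$.*

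A model that knows the rates needs $n+\lceil\log_2k\rceil$ bits here. Without them, the first gate alone needs about $k/300$ times as many.

**Corollary 1.** *As $\epsilon\to0$, we have $K^\star(2,\epsilon)=\Theta(\epsilon^{-1/2})$. For fixed $E\ge4$,*
$$\Omega_E\big(\epsilon^{-2+8/(E+1)}\big)\le K^\star(E,\epsilon)\le O_E\big(\epsilon^{-2}\log(1/\epsilon)\big).$$
*If $2\log_2(1/\epsilon)+3\le E\le\operatorname{polylog}(1/\epsilon)$, then $K^\star(E,\epsilon)=\tilde\Theta(\epsilon^{-2})$.*

The polynomial dependence on $1/\epsilon$ disappears when relative slack is allowed.

**Theorem 3.** *Under Assumption 1, for every $\gamma\in(0,1]$ there is an ensemble of size $O\big(E^3\gamma^{-2}\log^3(E/\epsilon)\big)$ such that every $h\in\mathcal H$ has a router $g$ with*
$$q(g)\le(1+\gamma)\,q(h),\qquad F(g)\le(1+\gamma)F(h)+\epsilon.$$

Finally, consider a directed acyclic graph in which $E_i$ strictly increases along links, and fix an entry node. A model now also chooses which link to use, and $q(h)$ lists its link-crossing probabilities. At node $i$, a router sees the decisions that the members take, along their own paths, at nodes with exit at most $E_i$. It may forward on any outgoing link.

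**Theorem 4.** *Under Assumption 1, if $Q$ directed paths start at the entry node, counting the trivial one, then some ensemble of size $O\big(Q^3\epsilon^{-2}\log(Q/\epsilon)\big)$ $\epsilon$-emulates every model in $\mathcal H$.*

### 3.4 Configuration Rules

**Switching or combining.** A *switching* router draws one member independently of the request and follows it. It may also cut the request short with the default answer.

**Proposition 1.** *For fixed $E$, the worst-case ensemble size needed with switching routers is $\Theta_E(\epsilon^{-(E-1)/2})$. If $\epsilon<1/(4E)^2$, it is at least $2^{E-1}$.*

Switching is therefore order-optimal for two exits. From six exits on, combining has a strictly smaller exponent.

**When to stop retraining.** The whole price grid need not be trained if deployments are drawn from a fixed distribution.

**Corollary 2.** *Let $h_1,\dots,h_{T+1}$ be exchangeable random models, such as the outputs of one training algorithm on i.i.d. serving rates. Then $\{h_1,\dots,h_T\}$ $\epsilon$-emulates $h_{T+1}$ with probability at least $1-K^\star(E,\epsilon)/(T+1)$.*

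Indeed, some set of at most $K^\star$ of the $T+1$ models emulates them all. So at most $K^\star$ of them fail to be emulated by the others, and exchangeability gives the bound.

## 4 Conclusion

Knowing the serving rates can save a polynomial factor in memory, even for two exits. That saving is limited: as exits are added, its exponent approaches 2, and one ensemble replaces retraining on every tree.

Three questions remain open. The exact exponent is unknown for each fixed $E\ge3$. For very large $E$, our bounds leave a gap between $\epsilon^{-2}$ and $\epsilon^{-3}$, up to logarithms. Finally, Algorithm 1 calls the trainer $N$ times and its routers can be tables of size exponential in $m$. The memory comparison thus concerns large networks, and efficient routers would be needed in practice.

# Technical Appendix

## A The Complexity of Stopping Values

A *stopping problem* is a finite probability space, without null points, with a filtration $(\mathcal F_e)_{e\le E}$ and a supermartingale $R_e\in[0,1]$. Its value is
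$$V(c)=\min_\sigma\mathbb E[R_\sigma+C_\sigma],$$
the minimum being over stopping times. Let $\mathcal V$ be the class of all such functions.

Ensembles give stopping problems. Let $\mathcal F_e$ record the exits observed up to $e$, and put
$$R_e=\min\Big\{1,\ \min_{h\in S:\,\tau_h\le e}\mathbb E[\ell_h\mid\mathcal F_e]\Big\}.$$
The best answer at $e$ is still available at $e+1$, so $R$ is a supermartingale. Its value is $V_S(c):=\min_gL_c(g)$. Thus $V_S\in\mathcal V$, and likewise $V_P\in\mathcal V$. Following a member is a router, so $V_S(c)\le L_c(h)$ for $h\in S$. Adding members can only decrease $V_S$.

Let $U_e(c)\in[0,1]$ be the gain from acting optimally at $e$ rather than stopping. With $\Delta_e=R_e-\mathbb E[R_{e+1}\mid\mathcal F_e]\in[0,1]$, backward induction gives
$$U_E=0,\qquad U_e(c)=\big(\mathbb E[U_{e+1}(c)\mid\mathcal F_e]+\Delta_e-c_e\big)_+,\qquad V(c)=\mathbb E[R_1-U_1(c)].\tag{3}$$
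It is optimal to stop at the first $e$ with $U_e(c)=0$.

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. We use contraction with an offset (Meir and Zhang 2003): for bounded functions $b,f_k$ on any set, and 1-Lipschitz functions $\varphi_k$,
$$\mathbb E\sup_t\Big[b(t)+\sum_k\xi_k\varphi_k(f_k(t))\Big]\le\mathbb E\sup_t\Big[b(t)+\sum_k\xi_kf_k(t)\Big].\tag{4}$$
Integrating Hoeffding's inequality gives, for $|a_k|\le a$ and $\alpha\ge0$,
$$\mathbb E\Big(\sum_k\xi_ka_k-\alpha a\Big)_+\le a\psi,\qquad\text{where }\psi=2\sqrt m\,\exp(-\alpha^2/2m).\tag{5}$$

**Lemma 1.** *Fix any $m\ge1$ and price vectors $c^1,\dots,c^m$.*

*(a) $\displaystyle\mathbb E\sup_{V\in\mathcal V}\sum_k\xi_kV(c^k)\le5\sqrt{m\ln E}$.*

*(b) If $c^k\le c^*$ for all $k$, then for every $\alpha\ge0$,*
$$\mathbb E\sup_{V\in\mathcal V}\Big[\sum_k\xi_kV(c^k)-2\alpha V(c^*)\Big]\le\big(E\|c^*\|_1+E^2\big)\psi.$$

*Proof.* Let $\mathcal U_e$ be the set of vectors $(R_e,U_e(c^1),\dots,U_e(c^m))$ attained at some point of some stopping problem. Put $\Sigma=\sum_k\xi_k$ and
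$$X_e(\xi)=\sup_{(r,u)\in\mathcal U_e}\big[\langle\xi,u\rangle-\alpha r\big].$$
The problem $R\equiv0$ shows that $X_e\ge0$, and $X_E=0$.

By (3), every point of $\mathcal U_e$ has the form $\big(r+\Delta,\ ((u_k+\Delta-c_e^k)_+)_k\big)$ with $(r,u)\in\operatorname{conv}\mathcal U_{e+1}$ and $\Delta\in[0,1]$. Apply (4) with $\varphi_k(s)=(s-c_e^k)_+$:
$$\mathbb EX_e\le\mathbb E\sup_{r,u,\Delta}\Big[\sum_k\xi_k(u_k+\Delta)-\alpha(r+\Delta)\Big]=\mathbb EX_{e+1}+\mathbb E(\Sigma-\alpha)_+.$$
The equality holds because a linear function has the same supremum on a set and on its convex hull. By (5),
$$\mathbb EX_e\le(E-e)\psi.\tag{6}$$

(a) By (3), $\sum_k\xi_kV(c^k)\le\Sigma_++\alpha+X_1(-\xi)$ for every $V$. Take $\alpha=\sqrt{2m\ln E}$. The expectation is then at most
$$\tfrac12\sqrt m+\sqrt{2m\ln E}+2\sqrt m\le5\sqrt{m\ln E}.$$

(b) Fix a problem, and let $\sigma$ be the first $e$ with $U_e(c^*)=0$. Then $V(c^*)=\mathbb E[R_\sigma+C^*_\sigma]$. By (3), $U_e$ is nonincreasing in the prices. Hence $U_e(c^k)>0$ for $e<\sigma$, and the optimal rule for $c^k$ continues until $\sigma$. Therefore
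$$V(c^k)=\mathbb E[C^k_\sigma+R_\sigma-U_\sigma(c^k)].$$
For fixed signs, $\sum_k\xi_kV(c^k)-2\alpha V(c^*)$ is thus at most the mean of
$$\Big(\sum_k\xi_kC_\sigma^k-\alpha C_\sigma^*\Big)+(\Sigma-\alpha)R_\sigma+\Big(-\sum_k\xi_kU_\sigma(c^k)-\alpha R_\sigma\Big).$$
Pointwise, this is at most
$$\sum_e\Big(\sum_k\xi_kC_e^k-\alpha C_e^*\Big)_++(\Sigma-\alpha)_++\sum_eX_e(-\xi),$$
which does not depend on the problem. Take expectations and use (5) and (6). ∎

**Lemma 2.** *Let $A$ be finite and nonempty, $\phi:A\to\mathbb R$ and $t>0$. Let $\mathcal V'$ be a bounded class of functions on $A$ with $\mathbb E\sup_{V\in\mathcal V'}\sum_k\xi_kV(c^k)\le mt/4$ for all $c^1,\dots,c^m\in A$. Then there is $B\subseteq A$ with $|B|\le m$ such that every $V\in\mathcal V'$ with $V\le\phi$ on $B$ satisfies*
$$\sum_{c\in A}(V(c)-\phi(c))_+\le t|A|/2.$$
*In particular, $V>\phi+t$ on at most half of $A$.*

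*Proof.* Sample $m$ points of $A$ independently and uniformly, and consider the functions $(V-\phi)_+$. By symmetrization (Shalev-Shwartz and Ben-David 2014, Lemma 26.2), the expected supremum of their mean on $A$ minus their sample mean is at most $2/m$ times their expected Rademacher supremum. By (4), this is at most $t/2$. Let $B$ be a sample attaining that bound. If $V\le\phi$ on $B$, the sample mean is zero. ∎

## B From Prices to Capacities

In this section, $(\bar F,\bar q)\ge(F,q)$ are upper estimates, and $\bar q\in[0,1]^{E-1}$ is nonincreasing. Exact values are a special case.

**Lemma 3.** *Thinning $g$ by $\beta$ gives forwarding rates at most $(\bar q_e(g)-\beta)_+$ and loss at most $\bar F(g)+\Theta\beta+\eta$.*

*Proof.* Write $q=q(g)$ and $\bar q=\bar q(g)$. We may assume $\beta>0$, and ignore exits with $\bar q_e=0$, which forward nothing. The thresholds $\beta/\bar q_e$ are nondecreasing. A request therefore passes exit $e$ with probability
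$$q_e(1-\beta/\bar q_e)_+\le(\bar q_e-\beta)_+.$$
A request that $g$ would serve at exit $e+1$ is cut with probability $\min\{1,\beta/\bar q_e\}$. The total mass cut is
$$\sum_{e<E}(q_e-q_{e+1})\min\{1,\beta/\bar q_e\}\le\int_0^1\min\{1,\beta/s\}\,ds=\beta+\beta\ln(1/\beta).$$
This is at most $\Theta\beta+\eta$, because $\beta\ln(\eta/\beta)\le\eta-\beta$. Each cut adds at most 1 to the loss. ∎

**Lemma 4.** *Let $\mathcal R$ be a finite set of routers, $h$ a model and $\rho\ge1$. Suppose that $\min_{g\in\mathcal R}\bar L_c(g)\le\rho L_c(h)+\Gamma$ for all $c\in\mathcal G$. Then some mixture $g$ of $\mathcal R$ and some $\beta\in[0,1]$ satisfy*
$$(\bar q_e(g)-\beta)_+\le\rho\,q_e(h)\ \text{ for all }e,\qquad\bar F(g)+\Theta\beta\le\rho F(h)+\Gamma+\eta.$$

*Proof.* Let $c\ge0$ with $\|c\|_1\le\Theta$. Rounding each $C_e$ down to a multiple of $\eta$ defines $c'\in\mathcal G$. Any nonincreasing $q\in[0,1]^{E-1}$ is the tail of a random exit $\tau$, and $\langle c,q\rangle=\mathbb EC_\tau$. Hence $0\le\langle c-c',q\rangle\le\eta$. The hypothesis therefore holds for every such $c$, with $\Gamma+\eta$ in place of $\Gamma$.

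By the minimax theorem, one mixture $g$ satisfies
$$\bar F(g)+\langle c,\bar q(g)-\rho q(h)\rangle\le\rho F(h)+\Gamma+\eta$$
for all these $c$. The maximum of the inner product is $\Theta\beta$, where $\beta=\max_e(\bar q_e(g)-\rho q_e(h))_+$. ∎

We also use a cruder operation, *linkwise cutting*. Given targets $q'$, cut each request about to cross link $l$ with probability $(1-q'_l/q_l(g))_+$, independently. The new rates are at most $q'$. By a union bound, the loss grows by at most $\sum_l(q_l(g)-q_l')_+$.

## C Upper Bounds

### Proof of Theorem 1

**Validation.** With $J=\lfloor\Theta/\eta\rfloor$,
$$N=\binom{E-1+J}{J}\le\min\{(J+1)^{E-1},E^J\},$$
so $\ln N=\tilde O(D)$. Put $b=\Theta+2$ and $T=\lceil(b/\eta)\ln N\rceil+2$. Use $\lceil\ln(2ENT/\delta)/(2\nu^2)\rceil$ fresh samples in each validation round.

A round estimates at most $EN$ means. Apply Hoeffding's inequality conditionally on the past. With probability at least $1-\delta$, all empirical means in the first $T$ rounds are accurate to $\nu$. We work on this event. The estimates are then upper estimates, and
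$$L_c\le\bar L_c\le L_c+2\eta\qquad(c\in\mathcal G).\tag{7}$$

**Progress.** Every $P\in\mathcal P_B$ has $V_P\in\mathcal V$ and $V_P\le\phi$ on $B$. Our choice of $m$ gives $5\sqrt{m\ln E}\le m\eta/4$. By Lemmas 1(a) and 2, the minimum in Step 2 is at most $\eta|A_0|/2$.

Replace each true loss by a Bernoulli variable with that mean. This changes no priced loss, since routers see only exits. By (7), the resulting law lies in $\mathcal P_B$.

There are finitely many deterministic routers, and $L_c^P(g)$ is bilinear in $P$ and the mixture $g$. By the minimax theorem, the value of Step 3 is $\max_{P\in\mathcal P_B}\sum_{c\in A}V_P(c)$. Hence
$$\sum_{c\in A}\big(L_c(g_c)-\phi(c)\big)\le\eta|A_0|/2\le\eta|A|.$$
Each summand is at least $-\phi(c)\ge-(1+\Theta+2\eta)\ge2\eta-b$. If a fraction $f$ of the summands are at most $2\eta$, their mean is at least $2\eta-fb$. So $f\ge\eta/b$, and by (7) these prices pass Step 4.

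Each round thus removes at least an $\eta/b$ fraction of $A$, and the algorithm stops within $T$ rounds. This gives the sample bound. Each batch at least halves $A$, which gives part 1.

**Emulation.** By Step 4 and (7), every $c\in\mathcal G$ has a router $g_c\in\mathcal R$ with
$$\bar L_c(g_c)\le L_c(h)+6\eta+\epsilon_{\rm train}\qquad\text{for all }h\in\mathcal H.$$
Lemma 4 with $\rho=1$ gives, for each $h$, a pair $(g,\beta)$ with
$$(\bar q_e(g)-\beta)_+\le q_e(h),\qquad\bar F(g)+\Theta\beta\le F(h)+7\eta+\epsilon_{\rm train}.\tag{8}$$
Lemma 3 now gives part 2, since $8\eta=\epsilon$.

**Deployment.** Program (2) is always feasible, with $\beta_i=1$. Apply (8) to each $h_i$ in a feasible solution of (1). The result is feasible for (2), so the value of (2) is at most $F^\star+7\eta+\epsilon_{\rm train}$. Lemma 3 gives part 3. ∎

### Proof of Theorem 3

For each $c\in\mathcal G$, choose $h_c$ with $\phi(c):=L_c(h_c)\le\inf_hL_c(h)+\eta$. Consider the scales $s=\eta,2\eta,4\eta,\dots$, up to the first that exceeds $1+\Theta$. For each scale at which $A_s=\{c\in\mathcal G:\phi(c)\le s\}$ is nonempty, we enlarge $S$ in two stages.

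First, let $c_e^*=\max_{c\in A_s}c_e$. For each $e<E$, add the model $h^{(e)}$ of a price attaining this maximum. Consider the router that answers as soon as one of these models exits. Its priced loss at $c^*$ is at most
$$\sum_{e<E}\big[F(h^{(e)})+c_e^*\,q_e(h^{(e)})\big]\le Es.$$
From now on, $V_S$ therefore lies in $\mathcal V'=\{V\in\mathcal V:V(c^*)\le Es\}$.

Use Lemma 1(b) with $\|c^*\|_1\le E\Theta$ and $\alpha=\sqrt{2m\ln(E(\Theta+1)/\eta)}$. For prices in $A_s$, it gives
$$\mathbb E\sup_{V\in\mathcal V'}\sum_k\xi_kV(c^k)\le2Es(\alpha+\sqrt m).$$
This is at most $m\gamma s/8$ for a suitable $m=O(E^2\gamma^{-2}\log(E/\epsilon))$.

Second, apply Lemma 2 with $t=\gamma s/2$ to the set $\{c\in A_s:V_S(c)>\phi(c)+t\}$, and add the models of the batch. The new $V_S$ is no larger than before, lies in $\mathcal V'$, and is at most $\phi$ on the batch. So this set at least halves. After at most $1+\log_2N$ batches it is empty.

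Each $c\in\mathcal G$ lies in some $A_s$ with $s\le\max\{2\phi(c),\eta\}$. At the end, for all $h$,
$$V_S(c)\le(1+\gamma)\phi(c)+\eta\le(1+\gamma)L_c(h)+3\eta.$$
Lemmas 4 and 3, with exact values and $\rho=1+\gamma$, give the required router. There are $O(\log(1/\epsilon))$ scales and $O(E\log(1/\epsilon))$ batches per scale, which gives the size bound. ∎

### Proof of Theorem 4

Let $\mathcal F_e$ record the members' decisions at nodes with exit at most $e$, and define $R_e$ as before. For link prices $c$, the best priced loss from node $i$ satisfies
$$W_i(c)=\min\Big\{R_{E_i},\ \min_{j:\,i\to j}\big(c_{ij}+\mathbb E[W_j(c)\mid\mathcal F_{E_i}]\big)\Big\}.$$
Write $\operatorname{Rad}(Y)=\mathbb E\sup_{y\in Y}\langle\xi,y\rangle$. This is unchanged by translations and convex hulls. By (4) and the identity $\min\{a,a'\}=(a+a'-|a-a'|)/2$, it is subadditive under coordinatewise minima of sets.

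Let $Y_i$ contain the vectors $(W_i(c^k))_{k\le m}$ over all finite filtrations, adapted processes $R\in[0,1]$ and sample points. Then
$$\operatorname{Rad}(Y_i)\le\sqrt m+\sum_{j:\,i\to j}\operatorname{Rad}(Y_j),$$
so the entry node has $\operatorname{Rad}\le Q\sqrt m$.

Fewer than $Q$ links are reachable. Take their prices in $[0,1]$ on a grid of step $\eta/Q$, whose logarithmic size is $O(Q\log(Q/\epsilon))$. Choose an $\eta$-optimal model at each grid point. Repeat the halving stage of the previous proof with $t=\eta$ and $m=\lceil16Q^2/\eta^2\rceil$. This yields an ensemble of the stated size with $V_S(c)\le L_c(h)+2\eta$ on the grid, for all $h$. Rounding prices down extends this to the whole cube, with $3\eta$.

The minimax theorem over the cube gives a router with
$$F(g)+\sum_l(q_l(g)-q_l(h))_+\le F(h)+3\eta.$$
Linkwise cutting completes the proof. ∎

## D Lower Bounds

### Proof of Theorem 2

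Tasks are indexed by sign arrays $\zeta\in\{\pm1\}^{n\times k}$. In both cases we construct $k$ prices $c^u$, independent of $\zeta$, and models $h^u$, each specified by $u$ and a table of $n$ bits. The family $\mathcal H$ consists of all choices of $u$ and of the table. We will show that every system $g$ satisfies
$$L_{c^u}(g)-L_{c^u}(h^u)\ge\frac\kappa n\sum_{i=1}^n\big[f_{i,u}Z_{i,u}+(Z_{i,u})_-\big],\qquad Z_i=H\zeta_i,\tag{9}$$
where $z_-=\max\{-z,0\}$ and:

- $\kappa\ge10\epsilon_0$;
- $f_{i,u}\in[0,1]$ is determined by the first gate of $g$;
- $H$ is a fixed $k\times k$ matrix of operator norm at most 1, whose rows have squared norm at least $1/2$.

**Counting.** Assume (9), and draw $\zeta$ uniformly. A Rademacher sum has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality then gives $\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}$. Hence $\mathbb E(Z_{i,u})_-\ge1/(2\sqrt6)>1/5$.

One string of trained bits, with one tuning string for each $u$, determines the array $f$. There are at most $2^{M+kM'}\le2^{nk/150}$ such arrays, and each has $\sum_i\|H^\top f_i\|^2\le nk$. Massart's lemma (Shalev-Shwartz and Ben-David 2014, Lemma 26.8) states that $\mathbb E\max_{a\in Y}\langle a,\zeta\rangle\le\max_{a\in Y}\|a\|\sqrt{2\ln|Y|}$. Therefore
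$$\mathbb E\max_f\frac{-1}{nk}\sum_{i,u}f_{i,u}Z_{i,u}\le\sqrt{\frac{2\ln2}{150}}<\frac1{10}.$$
So for some $\zeta$, the right side of (9), averaged over $u$, exceeds $\kappa/10$ for every possible $f$.

Fix any trained bits, and choose the best tuning for each $u$. It follows that for some $u$, every tuning gives
$$L_{c^u}(g)>L_{c^u}(h^u)+\epsilon_0.\tag{10}$$
If $q(g)\le q(h^u)$, this implies $F(g)>F(h^u)+\epsilon_0$.

It remains to establish (9). In both constructions, the label $y$ is a uniform bit. A *hint of noise $r$* is $y$ flipped with probability $r$. Prices that are not mentioned are zero.

**Case (i).** Draw $(i,v)$ uniformly from $[n]\times[k]$. Exit 1 sees $(i,v)$ and a hint of noise $(2v-1+\zeta_{i,v})/(4k)\le1/2$. Exit 2 sees $y$. Set $c_1^u=(2u-1)/(4k)$.

It is optimal to forward exactly when the noise exceeds the price, and otherwise to answer with the hint. Thus $h^u$ forwards when $v>u$, or when $v=u$ and $\zeta_{i,u}=1$. This needs $n$ table bits.

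A wrong decision at $(i,u)$ costs $1/(4k)$, and this input has probability $1/(nk)$. Let $f_{i,u}$ be the probability of forwarding it, averaged over the uniform hint. Then (9) holds with $H=-I$ and $\kappa=1/(4k^2)$.

**Case (ii): the task.** Let $u,v$ range over $\{0,\dots,p-1\}^d$. Put $\omega=2\pi dp$ and
$$\chi(t)=\begin{cases}\cos\omega t,&0\le t\le1,\\ \tfrac12\cos\omega t,&-\pi/\omega\le t<0,\\0,&\text{otherwise.}\end{cases}$$
Then $\int\chi=0$, and for $s\in[0,1]$,
$$\int\min\{t,s\}\chi(t)\,dt=\frac{\cos\omega s-1}{\omega^2}+\frac1{\omega^2}=\frac{\cos\omega s}{\omega^2}.\tag{11}$$
The two terms come from $t\ge0$ and $t<0$ respectively.

Draw $i$ and $v$ uniformly, and draw $t\in[-1,1]$ with density $(1+\zeta_{i,v}\chi(t))/2$. Given $v$, and independently of everything else, draw $\theta\in\{3,\dots,d+3\}$ with
$$\Pr(\theta>2+j)=a_j:=\frac{d-j+v_j/p}{d}\qquad(1\le j\le d).$$
These numbers are decreasing and lie in $[0,1]$. The exits see the following.

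- Exit 1 sees only $i$.
- Exit 2 also sees $(v,t)$ and a hint of noise $r=\frac14+\frac t{8d}\in[\frac18,\frac38]$.
- Exit $e\ge3$ also sees $y$ if $\theta\le e$, and a blank otherwise.

**Case (ii): the prices.** Put $s_{uv}=\langle u,v\rangle/(dp^2)\in[0,1]$ and $G(s)=\frac12\int_{-1}^1\min\{t,s\}\,dt$. Define
$$c_1^u=\frac14-\frac1{8dk}\sum_vG(s_{uv}),\qquad c_2^u=\frac14-\sum_j\frac{u_j(d-j)}{8pd^2},\qquad c_{2+j}^u=\frac{u_j}{8pd}.$$
All are nonnegative, and $\sum_jc^u_{2+j}\le1/8$.

Once a request has left exit 2, stopping before $\theta$ costs at least $r\ge1/8$. It is therefore optimal to wait for the label. The cost of continuing from exit 2 is then
$$c_2^u+\sum_jc_{2+j}^ua_j=\frac14+\frac{s_{uv}}{8d}.$$
So the optimal rule stops at exit 2 exactly when $t\le s_{uv}$. This rule does not depend on $\zeta$, and it costs $\frac14+\frac1{8d}\min\{t,s_{uv}\}$.

By (11), forwarding input $i$ from exit 1 and then acting optimally costs
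$$\frac12+\frac1{16d\omega^2k}\sum_v\zeta_{i,v}\cos\frac{2\pi\langle u,v\rangle}p=\frac12+\kappa Z_{i,u},$$
where
$$H_{uv}=\frac1{\sqrt k}\cos\frac{2\pi\langle u,v\rangle}p,\qquad\kappa=\frac1{64\pi^2d^3p^2\sqrt k}\ge10\epsilon_0.$$
Answering at exit 1 costs $1/2$. Let $h^u$ forward exactly when $Z_{i,u}<0$, which needs $n$ table bits, and act optimally afterwards. Then (9) holds, with $f_{i,u}$ the probability of forwarding $i$.

Finally, $H$ is the real part of a unitary Fourier matrix, so its operator norm is at most 1. Row $u$ has squared norm $\frac12+\frac1{2k}\sum_v\cos(4\pi\langle u,v\rangle/p)$. The sum is $0$ or $k$, so this is at least $1/2$. ∎

### Proof of Proposition 1

**Upper bound.** A convex subset of $[0,1]^E$ contains a polytope with $O_E(\epsilon^{-(E-1)/2})$ vertices at Hausdorff distance at most $\epsilon/E$ (Bronshtein and Ivanov 1975). Apply this to the convex hull of the points $(F(h),q(h))$. Each vertex is a mixture of at most $E+1$ models, which we store. Every $h$ is then within $\epsilon/E$ of a mixture of stored models in each coordinate. Linkwise cutting restores the rates, for a total extra loss of at most $\epsilon$.

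**Lower bound.** Let $d=E-1$. For $v\in\{0,\dots,p-1\}^d$, put $b_v=\mathbf 1-v/p$. Let $h_v$ have rates $q_e=(d-e+v_e/p)/d$ and constant loss $\|b_v\|^2/(4d^2)$. At the price $c^u=b_u/(2d)$,
$$L_{c^u}(h_v)-L_{c^u}(h_u)=\frac{\|u-v\|^2}{(2dp)^2}.$$
Following any model costs at most $3/4$ on every request, so cutting never helps. If $\epsilon<(2dp)^{-2}$, a switching router cannot emulate $h_u$ unless $h_u$ is stored. All $p^d$ models are therefore needed. Take $p$ as large as possible for the first claim, and $p=2$ for the second. ∎

### Proof of Corollary 1

The upper bound for $E=2$ is Proposition 1. The others follow from Theorem 1 at accuracy $\epsilon/2$, choosing the $h_c$ so that $\epsilon_{\rm train}\le\epsilon/2$.

For the lower bounds, take the family in Theorem 2 and an ensemble of size $K\le k/301$. For large $n$, the ensemble is described by $K(n+\lceil\log_2k\rceil)\le kn/300$ bits. The priced loss is minimized by a deterministic router, whose first gate is described by $2^K\le n/300$ tuning bits. Ensembles thus form a design, and (10) rules out $\epsilon_0$-emulation. Hence $K^\star(E,\epsilon)>k/301$ whenever $\epsilon\le\epsilon_0$.

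In each case, choose the largest $k$ with $\epsilon_0\ge\epsilon$.

- Case (i) gives $k=\Omega(\epsilon^{-1/2})$.
- Case (ii) with $d=E-3$ gives $k=\Omega_E(\epsilon^{-2d/(d+4)})=\Omega_E(\epsilon^{-2+8/(E+1)})$.
- Case (ii) with $p=2$ gives $d\le2\log_2(1/\epsilon)$ and $k=\Omega\big(\epsilon^{-2}/\log^6(1/\epsilon)\big)$. ∎
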